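\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}
\newcommand{\gs}{g^{\star}}
\newcommand{\prox}{\operatorname{prox}_h}

\begin{document}

\title[Superlinear Convergence without Twice Differentiability]{A Superlinearly Convergent Zeroth-Order Proximal Newton-Type Method without Twice Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90C56, 90C53, 90C25, 65K10}
\keywords{Derivative-free optimization, Composite minimization, Directionally differentiable gradient, Superlinear convergence, Oracle complexity}

\begin{abstract}
We minimize the sum of a smooth, strongly convex black-box function of $n$ variables and a known convex regularizer, using function values only. Liu and Fan proved R-superlinear convergence for this problem under a Lipschitz continuous Hessian and the Dennis--Mor\'e condition. We give a deterministic proximal Newton-type method that needs neither. It converges superlinearly whenever the gradient has one-sided directional derivatives at the minimizer, and it uses at most $16n$ function values per iteration on average. For strongly semismooth gradients, the accuracy-dependent part of its oracle complexity is $\mathcal{O}(n^2\log\log(1/\epsilon)/\log(n+1))$, the order previously available for Lipschitz Hessians. The method adapts to the unknown modulus of directional differentiability, and a lower bound shows that its dependence on $\epsilon$ is optimal among deterministic methods.
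\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many models in statistics and engineering combine a loss that can only be evaluated with a regularizer or constraint that is known explicitly. They lead to the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x)=f(x)+h(x),
\end{equation}
where $f:\R^n\to\R$ is differentiable and accessible only through its values, and $h:\R^n\to\R\cup\{+\infty\}$ is convex with a computable proximal mapping. Often $f$ has a Lipschitz gradient but is not twice differentiable. Examples are the Huber and squared hinge losses, quadratic penalties, and Moreau envelopes.

Superlinear convergence from function values has a long history for smooth problems \cite{Brent,Mifflin,CK}. For \eqref{problem}, Doikov and Grapiglia \cite{DG} obtained it for a cubically regularized Newton method with lazy finite-difference Hessians. Reusing one Hessian for about $n$ steps multiplies the number of correct digits by a factor of order $n$ \cite{Brent,DCJ}. When $\nabla^2f$ is Lipschitz, this gives a local complexity of order $n^2\log\log(1/\epsilon)/\log(n+1)$. The work closest to ours is that of Liu and Fan \cite{LF}, who brought the proximal Newton-type methods of \cite{LSS} to the zeroth-order setting. Their main result \cite[Theorem~4.4]{LF} gives R-superlinear convergence for strongly convex $f$. It assumes a Lipschitz Hessian, exact subproblem solutions, Q-superlinearly decreasing sampling radii, and model matrices that satisfy the Dennis--Mor\'e condition \cite{DM} with respect to the Hessian at the minimizer.

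Much less is known when that Hessian does not exist. Nonsmooth Newton methods \cite{Kummer,Pang,QS} need generalized or directional derivatives of $\nabla f$, which a black box does not supply. The superlinear result for quasi-Newton methods in \cite{IK} assumes differentiability at the solution. The secant methods of \cite{PQS} treat semismooth equations in one variable or with a known composite structure. The superlinear methods for nonsmooth minimization in \cite{CD,GU} use generalized gradients or higher derivatives. Moreover, for general strongly convex functions with Lipschitz gradient, the complexity is logarithmic in $1/\epsilon$ even in fixed dimension; see \cite{NY} and \cite[Theorem~D.1]{Dorn}.

\paragraph{\textbf{Contributions}}
We show that one-sided directional derivatives of $\nabla f$ at the minimizer suffice.

First, we construct a method whose gradient estimates use a sampling radius much \emph{larger} than the distance to the minimizer. The resulting affine model need not approximate $\nabla f$ well at the current iterate, but it is accurate at the minimizer. The method converges globally, allows inexact subproblem solutions, and costs at most $16n$ function values per iteration on average (Sections~\ref{sec:method} and~\ref{sec:global}).

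Second, we prove that the iterates converge R-superlinearly, and Q-superlinearly once repetitions are deleted (Theorem~\ref{thm:main}). No Hessian, Dennis--Mor\'e condition or semismoothness is assumed, and $h$ is any proper closed convex function. To our knowledge, this is new even for $h=0$ when $n\ge2$.

Third, we give global nonasymptotic bounds in terms of the modulus of directional differentiability, which the method does not need to know (Theorem~\ref{thm:complexity}). The oracle complexity is always $o(\log(1/\epsilon))$, and it is doubly logarithmic for every semialgebraic $f$. For strongly semismooth gradients it has the same order in $n$ and $\epsilon$ as the lazy Hessian bound above.

Fourth, we prove that the dependence on $\epsilon$ is optimal among deterministic methods for each modulus considered. For moduli that decay more slowly than every power, the bound is also optimal in $n$, up to an absolute constant (Theorem~\ref{thm:lower}).

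Several ingredients come from earlier work. Jacobson and Oksman \cite{JO} obtained linear equations for a minimizer from homogeneity, and Charisopoulos and Davis \cite{CD} collect approximate linear equations for a solution until their rank is sufficient. Both use first-order information. Spending one curvature probe per iteration follows \cite{MP}. The subproblem is of Josephy--Newton type \cite{Josephy}.

\paragraph{\textbf{Notations and assumptions}}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\log$ for the natural logarithm, and $\prox(x)$ for the minimizer of $h+\frac12\|\cdot-x\|^2$. Function values and arithmetic are exact.

\begin{assumption}\label{as:basic}
The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, with known constants $0<\mu\le L_f$. The function $h$ is proper, closed and convex.
\end{assumption}

Let $\xs$ be the minimizer of $F$ and put $\gs=\nabla f(\xs)$.

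\begin{assumption}\label{as:dir}
The limit $G(u)=\lim_{t\downarrow0}(\nabla f(\xs+tu)-\gs)/t$ exists for every $u\in\R^n$.
\end{assumption}

The map $G$ is positively homogeneous but need not be linear. By scaling $F$ and $x$, we assume throughout that
\begin{equation}\label{eq:normal}
L_f=1,\qquad \|x_0-\xs\|\le1,
\end{equation}
so $1/\mu$ is the condition number. Lemma~\ref{lem:estimate} provides the distance bound needed for this scaling from $n+1$ function values. We will use the nonexpansiveness of $\prox$ and the standard facts
\begin{equation}\label{eq:contraction}
\xs=\prox(\xs-\gs),\qquad \|x-x'-\nabla f(x)+\nabla f(x')\|\le(1-\mu)\|x-x'\|.
\end{equation}
Finally, we fix the constants
\[
\gamma=1-\frac{\mu}{4},\qquad \Gamma=\Big(\frac{16}{\mu}\Big)^3,\qquad K=\frac{32\sqrt{3n}\,\Gamma}{\mu^2}\ge2^{17}.
\]

\section{A Proximal Newton-Type Method with Wide Differences}\label{sec:method}

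We begin by making Assumption~\ref{as:dir} quantitative. A \emph{gauge} is a concave, nondecreasing, unbounded function $\varphi$ on $[0,\infty)$ with $0\le\varphi(s)\le s$. Its modulus is
\[
\omega(r)=\exp\big(-\varphi(\log(1/r))\big)\quad(0<r\le1),\qquad \omega(r)=1\quad(r>1).
\]
For example, $\varphi(s)=\alpha s$ with $\alpha\in(0,1]$ gives $\omega(r)=r^\alpha$ on $(0,1]$. Every gauge is $1$-Lipschitz, and $\varphi(s)/s$ is positive and nonincreasing. Hence $\omega$ is nondecreasing, tends to $0$ at $0$, and satisfies
\begin{equation}\label{eq:omega}
\omega(\lambda r)\le\lambda\omega(r)\quad(\lambda\ge1),\qquad r\le\omega(r)\ \text{ and }\ \omega(\sqrt r)\le\sqrt{\omega(r)}\quad(r\le1).
\end{equation}

\begin{lemma}\label{lem:modulus}
Under Assumptions~\ref{as:basic} and~\ref{as:dir}, there are a gauge $\varphi$ and a constant $M\ge1$ such that
\begin{equation}\label{eq:modulus}
\|\nabla f(\xs+v)-\gs-G(v)\|\le M\|v\|\,\omega(\|v\|)\qquad\text{for all }v\ne0.
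\end{equation}
\end{lemma}

\begin{proof}
The maps $u\mapsto(\nabla f(\xs+tu)-\gs)/t$ are $1$-Lipschitz and vanish at $0$. Their convergence to $G$ is therefore uniform on the unit sphere. Thus
\[
\eta(r)=\sup_{0<\|v\|\le r}\|\nabla f(\xs+v)-\gs-G(v)\|/\|v\|
\]
is at most $2$ and tends to $0$ with $r$. Choose $s_0=0$ and $s_{j+1}\ge\max\{1,2s_j\}$ such that $\eta(e^{-s_j})\le2e^{-j}$ for all $j$. The gaps $s_{j+1}-s_j$ are nondecreasing and at least $1$, so the piecewise linear function with $\varphi(s_j)=j$ is a gauge. For $e^{-s_{j+1}}\le r\le e^{-s_j}$ we have $\eta(r)\le2e^{-j}\le6\omega(r)$. Hence $M=6$ works.
\end{proof}

From now on, $(\varphi,M)$ is any pair satisfying \eqref{eq:modulus}. It is used only in the analysis.

For a unit vector $u$ and a radius $r>0$, consider the one-sided three-point difference
\[
D_rf(x;u)=\frac{4f(x+ru)-f(x+2ru)-3f(x)}{2r}.
\]
The key observation is that, when $r\gg\|x-\xs\|$, this difference is nearly an affine function of $x$, although $\nabla f$ is not.

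\begin{lemma}\label{lem:wide}
Let Assumptions~\ref{as:basic} and~\ref{as:dir} hold. If $\|u\|=1$, $r>0$ and $\|x-\xs\|\le r$, then
\[
\big|D_rf(x;u)-u^\top\gs-G(u)^\top(x-\xs)\big|\le\frac{\|x-\xs\|^2}{r}+7Mr\omega(r).
\]
\end{lemma}

\begin{proof}
Put $\xi=x-\xs$. For $t\ge0$, expansion about $\xs+tu$ gives
\[
f(x+tu)=f(\xs+tu)+\nabla f(\xs+tu)^\top\xi+\beta(t),\qquad 0\le\beta(t)\le\tfrac12\|\xi\|^2.
\]
Apply \eqref{eq:modulus} to the second term, and its integral along the ray to the first. This yields
\[
f(x+tu)=f(\xs)+\xi^\top\gs+t\big(u^\top\gs+G(u)^\top\xi\big)+\tfrac12t^2u^\top G(u)+\beta(t)+\zeta(t),
\]
where $\zeta(0)=0$ and $|\zeta(t)|\le M(t^2/2+t\|\xi\|)\omega(t)$ for $t>0$. The three-point formula returns the linear coefficient of any quadratic polynomial in $t$. The contribution of $\beta$ is at most $\|\xi\|^2/r$ in absolute value. By \eqref{eq:omega}, that of $\zeta$ is at most
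\[
\frac{6Mr^2\omega(r)+4Mr^2\omega(2r)}{2r}\le7Mr\omega(r).\qedhere
\]
\end{proof}

As an illustration, let $h=0$, and let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2/4$ for $x<0$. Suppose that the curvature $1$ was measured to the right of $\xs=0$ and that the current point is $x<0$. A Newton step with this curvature and the exact derivative moves only to $x/2$. With $D_rf(x;1)$ in place of the derivative and $r\ge|x|$, it moves to $-3x^2/(8r)$.

In general, once an estimate $y\approx G(u)$ is stored, two new function values give an approximate linear equation for $(\xs,\gs)$. Different directions may see different curvature, so $n$ fixed directions need not produce a nonsingular model. We therefore choose the directions adaptively.

Call a pair $(u,y)$ \emph{admissible} if $\|u\|=1$ and $\|u-y\|\le1-\mu/2$. Call a list $(u_i,y_i)_{i=1}^m$ of admissible pairs \emph{complete} if
\begin{equation}\label{eq:complete}
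\|z\|^2\le\gamma^2\|a\|^2+\Gamma^2\sum_{i=1}^m\big(u_i^\top z-(u_i-y_i)^\top a\big)^2\qquad\text{for all }a,z\in\R^n.
\end{equation}
One symmetric eigenvalue problem of order $2n$ either verifies \eqref{eq:complete} or finds a pair $(a,z)$ that violates it. In the latter case $z\ne0$. Write $U=[u_1,\dots,u_m]$ and $Y=[y_1,\dots,y_m]$. The next lemma is an instance of the factorization argument of Douglas \cite{Douglas}.

\begin{lemma}\label{lem:model}
From a complete list one can compute $W\in\R^{n\times m}$ such that, with $H=WY^\top$,
\begin{equation}\label{eq:model}
WU^\top=I,\qquad\|W\|\le\Gamma,\qquad\|I-H\|\le\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Let $B(a,z)=\big(\gamma a,\ \Gamma(U^\top z-(U-Y)^\top a)\big)$. By \eqref{eq:complete}, the map $B(a,z)\mapsto z$ is well defined and linear on the range of $B$, with norm at most $1$. Extend it by zero on the orthogonal complement, write its matrix as $[C_1,C_2]$, and set $W=\Gamma C_2$. Then $\|W\|\le\Gamma$ and
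\[
z=\gamma C_1a+WU^\top z-W(U-Y)^\top a\qquad\text{for all }a,z.
\]
Comparing coefficients gives $WU^\top=I$ and $I-H=\gamma C_1$.
\end{proof}

We call $(U,W,H)$ the \emph{model} of the list. Given a point $x$ and a radius $r$, the subproblem is to find $d$ with
\begin{equation}\label{eq:sub}
0\in g+Hd+\partial h(x+d),\qquad\text{where }g=W\big(D_rf(x;u_i)\big)_{i=1}^m.
\end{equation}
This is the optimality condition of the usual proximal Newton-type subproblem, except that $H$ may be nonsymmetric. It says that $x+d$ is a fixed point of
\begin{equation}\label{eq:fixed}
z\mapsto\prox\big(x-g+(I-H)(z-x)\big),
\end{equation}
which is a $\gamma$-contraction. Hence $d$ exists and is unique. Iterating \eqref{eq:fixed} until two successive points differ by at most $\mu\Delta/4$ gives a point of $\operatorname{dom}h$ within $\Delta$ of $x+d$. These inner iterations use no values of $f$.

\begin{lemma}\label{lem:step}
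Let Assumptions~\ref{as:basic} and~\ref{as:dir} hold. Consider a complete list with $m\le3n$ and $\max_i\|y_i-G(u_i)\|\le\delta$. If $\|x-\xs\|\le R\le r$, then the solution of \eqref{eq:sub} satisfies
\[
\|x+d-\xs\|\le\frac{\mu K}{8}\Big(\frac{R^2}{r}+7Mr\omega(r)+\delta R\Big).
\]
\end{lemma}

\begin{proof}
Put $\xi=x-\xs$. Comparing \eqref{eq:fixed} with the fixed point equation in \eqref{eq:contraction}, we get
\[
\|\xi+d\|\le\|(I-H)(\xi+d)-(g-\gs-H\xi)\|\le\gamma\|\xi+d\|+\|g-\gs-H\xi\|.
\]
Thus $\|\xi+d\|\le(4/\mu)\|g-\gs-H\xi\|$. By \eqref{eq:model},
\[
g-\gs-H\xi=W\big(D_rf(x;u_i)-u_i^\top\gs-y_i^\top\xi\big)_{i=1}^m.
\]
Lemma~\ref{lem:wide} bounds each of these $m$ entries by $R^2/r+7Mr\omega(r)+\delta R$. Since $4\sqrt{3n}\,\Gamma/\mu=\mu K/8$, the claim follows.
\end{proof}

We also need a computable error bound. Let $\nabla_\Delta f(x)$ be the forward-difference gradient with step $2\Delta/\sqrt n$. It costs $n+1$ values and satisfies $\|\nabla_\Delta f(x)-\nabla f(x)\|\le\Delta$. Define
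\[
P_\Delta(x)=\prox(x-\nabla_\Delta f(x)),\qquad E_\Delta(x)=\frac{\|x-P_\Delta(x)\|+\Delta}{\mu}.
\]

\begin{lemma}\label{lem:estimate}
Under Assumption~\ref{as:basic}, for all $x$ and $\Delta>0$,
\[
\|P_\Delta(x)-\xs\|\le(1-\mu)\|x-\xs\|+\Delta,\qquad
\|x-\xs\|\le E_\Delta(x)\le\frac2\mu\big(\|x-\xs\|+\Delta\big).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:contraction}. With the triangle inequality it gives
$\mu\|x-\xs\|-\Delta\le\|x-P_\Delta(x)\|\le2\|x-\xs\|+\Delta$, and the second bound follows.
\end{proof}

Algorithm~\ref{alg} maintains an error bound $R_k$ and a target reduction factor $q$. It takes steps with an \emph{active} model while it builds the next one from a \emph{working} list. For a given $q$, a \emph{trial point} $x^+$ is a point of $\operatorname{dom}h$ within $\Delta_k$ of $x_k+d$, where $d$ solves \eqref{eq:sub} for the active model with
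\begin{equation}\label{eq:radius}
x=x_k,\qquad r=KR_k/q^2.
\end{equation}

\begin{algorithm}[ht]
\caption{A zeroth-order proximal Newton-type method with wide differences}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0\in\operatorname{dom}h$, set $R_0=1$ and $q_{-1}=1/2$. Start with an empty working list and no active model.
\FOR{$k=0,1,\dots$}
\STATE Set $q=q_{k-1}^2$ and $\Delta_k=\mu q^2R_k/8$. Compute $\nabla_{\Delta_k}f(x_k)$.
\STATE Find $(a,z)$ violating \eqref{eq:complete} for the working list, and append the pair
\[
u=\frac{z}{\|z\|},\qquad y=\frac{\nabla_{\Delta_k}f(x_k+\sqrt{R_k}\,u)-\nabla_{\Delta_k}f(x_k)}{\sqrt{R_k}}.
\]
\STATE If the working list is complete, make its model active and empty the list.
\WHILE{$q\le1/4$ and $x_{k+1}$ has not been set}
\IF{$E_{\Delta_k}(x_k)\le qR_k$}
\STATE Set $x_{k+1}=x_k$ and $R_{k+1}=qR_k$ (null step).
\ELSIF{a model is active and its trial point satisfies $E_{\Delta_k}(x^+)\le q^2R_k$}
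\STATE Set $x_{k+1}=x^+$ and $R_{k+1}=q^2R_k$ (Newton step).
\ELSE
\STATE Replace $q$ by $\sqrt q$.
\ENDIF
\ENDWHILE
\STATE Set $q_k=q$. If $q_k=1/2$, set $x_{k+1}=P_{\Delta_k}(x_k)$ and $R_{k+1}=(1-\mu/2)R_k$ (gradient step).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $q$ only increases within an iteration, each of its values satisfies
\begin{equation}\label{eq:Delta}
\Delta_k\le\mu q^2R_k/8.
\end{equation}

\section{Global Convergence and Cost of Algorithm~\ref{alg}}\label{sec:global}

The results of this section do not use Assumption~\ref{as:dir}.

\subsection{Finite completion of the working list}

We first bound the length of a list independently of the condition number. The determinant argument is familiar from the analysis of linear bandits \cite{APS}.

\begin{lemma}\label{lem:finite}
Start from the empty list. While the list is incomplete, append any admissible pair $(u,y)$ with $u=z/\|z\|$, where $(a,z)$ violates \eqref{eq:complete}. Then the list becomes complete with fewer than $3n$ pairs.
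\end{lemma}

\begin{proof}
Put $w_i=(y_i-u_i,u_i)\in\R^{2n}$ and $V_m=I+\Gamma^2\sum_{i\le m}w_iw_i^\top$. Note that $\|w_i\|^2\le2$. Let $p=(a,z)$ be the violating vector that determines $u_{m+1}$. Then $\gamma\|a\|<\|z\|$ and
\[
p^\top V_mp\le(1+\gamma^{-2})\|z\|^2\le4\|z\|^2.
\]
Admissibility and $1-\mu/2\le\gamma^2$ give
\[
w_{m+1}^\top p\ge\|z\|-(1-\mu/2)\|a\|\ge\tfrac\mu4\|z\|.
\]
By the Cauchy--Schwarz inequality, $w_{m+1}^\top V_m^{-1}w_{m+1}\ge\mu^2/64$. Consequently,
\[
\frac{\det V_{m+1}}{\det V_m}=1+\Gamma^2w_{m+1}^\top V_m^{-1}w_{m+1}\ge\frac{\Gamma^2\mu^2}{64}.
\]
If $3n$ pairs were appended, we would have
\[
\Big(\frac{\Gamma^2\mu^2}{64}\Big)^{3n}\le\det V_{3n}\le\Big(\frac{\operatorname{tr}V_{3n}}{2n}\Big)^{2n}\le(4\Gamma^2)^{2n}.
\]
This means $\Gamma^2\mu^6\le2^{22}$, whereas $\Gamma^2\mu^6=2^{24}$.
\end{proof}

\subsection{Linear convergence and the number of function evaluations}

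\begin{theorem}\label{thm:global}
Under Assumption~\ref{as:basic}, Algorithm~\ref{alg} is well defined and has the following properties.

(i) For all $k$, $\|x_k-\xs\|\le R_k$ and $R_{k+1}\le(1-\mu/2)R_k$.

(ii) Every model has fewer than $3n$ directions. For $k\ge6n$, a model is active at iteration $k$, and its pairs were computed at iterations with index at least $k-6n$.

(iii) The first $T$ iterations use at most $16nT$ values of $f$.
\end{theorem}

\begin{proof}
Every value of $q$ has the form $2^{-2^\ell}$ with an integer level $\ell\ge0$. The while loop therefore ends with a null step, with a Newton step, or with $q=1/2$. In each case $R_{k+1}\le(1-\mu/2)R_k$, so $R_k\le1$. By \eqref{eq:contraction} and \eqref{eq:Delta}, the pair appended at iteration $k$ satisfies
\[
\|u-y\|\le1-\mu+2\Delta_k/\sqrt{R_k}\le1-\mu/2.
\]
It is thus admissible. By Lemma~\ref{lem:finite}, each list is built in fewer than $3n$ iterations, and its model is replaced after fewer than $3n$ more. This proves (ii).

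After a null or Newton step, the acceptance test and Lemma~\ref{lem:estimate} give $\|x_{k+1}-\xs\|\le R_{k+1}$. After a gradient step, induction gives $\|x_{k+1}-\xs\|\le(1-\mu)R_k+\Delta_k\le R_{k+1}$. This proves (i).

Let $\ell_k$ be the level of $q_k$, so that $\ell_{-1}=0$. Iteration $k$ makes at most $\ell_{k-1}-\ell_k+2$ passes through the while loop. Hence $T$ iterations make at most $2T$ passes. A pass needs at most $2(3n-1)$ new values for $g$ and $n+1$ for $E_{\Delta_k}(x^+)$. The rest of an iteration needs $2(n+1)$ values. The total is at most $2T(7n-1)+2T(n+1)=16nT$.
\end{proof}

Bounds on $R_k$ also control objective values. The point $\bar x_k=P_{\Delta_k}(x_k)$ costs no extra evaluation and lies within $R_k$ of $\xs$. The vector $x_k-\bar x_k-\nabla_{\Delta_k}f(x_k)+\nabla f(\bar x_k)$ belongs to $\partial F(\bar x_k)$, and by \eqref{eq:contraction} its norm is at most $3R_k$. Therefore $F(\bar x_k)-F(\xs)\le3R_k^2$.

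\section{Superlinear Convergence of Algorithm~\ref{alg}}\label{sec:local}

\subsection{Superlinear convergence analysis}

Let $k_0$ be the least integer such that $k_0\ge6n$ and
\begin{equation}\label{eq:k0}
\varphi\big(\mu(k_0-6n)/2\big)\ge4\log(8MK^3).
\end{equation}
We show that from iteration $k_0$ on, the search over $q$ follows the unknown modulus.

\begin{lemma}\label{lem:accept}
Let Assumptions~\ref{as:basic} and~\ref{as:dir} hold, and let $k\ge k_0$. Then iteration $k$ takes no gradient step, and
\begin{equation}\label{eq:recursion}
R_{k+1}\le q_kR_k,\qquad q_k\le\max\big\{q_{k-1}^2,\ \omega(R_{k-6n})^{1/48}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the pair $(u,y)$ computed at iteration $j$. Replacing the difference gradients by exact ones, and $x_j$ by $\xs$, changes the numerator of $y$ by at most $2\Delta_j+2R_j\le3R_j$. So \eqref{eq:modulus} and \eqref{eq:omega} give
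\[
\|y-G(u)\|\le3\sqrt{R_j}+M\omega(\sqrt{R_j})\le4M\omega(R_j)^{1/2}.
\]
Put $\bar\omega=\omega(R_{k-6n})^{1/2}$. By Theorem~\ref{thm:global}, Lemma~\ref{lem:step} applies to the active model with $R=R_k$ and $\delta=4M\bar\omega$. The radius \eqref{eq:radius} satisfies $\omega(r)\le Kq^{-2}\omega(R_k)\le Kq^{-2}\bar\omega$. Lemmas~\ref{lem:step} and~\ref{lem:estimate}, together with \eqref{eq:Delta}, now yield
\begin{align*}
E_{\Delta_k}(x^+)&\le\frac{4\Delta_k}{\mu}+\frac K4\Big(\frac{R_k^2}{r}+7Mr\omega(r)+4M\bar\omega R_k\Big)\\
&\le\Big(\frac{q^2}{2}+\frac{q^2}{4}+\frac{2MK^3\bar\omega}{q^4}\Big)R_k.
\end{align*}
Hence any pass with $q^6\ge8MK^3\bar\omega$ ends in a null or Newton step.

Since $\log(1/R_j)\ge\mu j/2$, condition \eqref{eq:k0} gives $8MK^3\bar\omega^{1/2}\le1$. If $q_k\ne q_{k-1}^2$, then the pass with $q=q_k^2$ failed, and so
\[
q_k^{12}<8MK^3\bar\omega\le\bar\omega^{1/2}=\omega(R_{k-6n})^{1/4}\le(8MK^3)^{-1}<2^{-12}.
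\]
This proves the second bound in \eqref{eq:recursion}. In both cases $q_k<1/2$, so no gradient step is taken and the first bound holds as well.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:dir} hold.

(i) We have $q_k\to0$ and $R_{k+1}/R_k\to0$, so $\{x_k\}$ converges R-superlinearly to $\xs$.

(ii) For $k\ge k_0$, either $x_{k+1}=x_k$ or
\[
\|x_{k+1}-\xs\|\le\frac{4q_k}{\mu}\|x_k-\xs\|.
\]
Thus, after consecutive repetitions are deleted, the sequence either terminates at $\xs$ or converges Q-superlinearly.

(iii) Define $A_0=1$ and $A_{j+1}=A_j+n\varphi(A_j)$. Then, for all $j\ge0$,
\[
\|x_k-\xs\|\le R_k\le\exp(-A_j)\qquad\text{whenever }k\ge k_0+55nj.
\]
\end{theorem}

\begin{proof}
(i) Since $R_k\to0$, \eqref{eq:recursion} shows that $\bar q=\limsup_kq_k$ satisfies $\bar q\le\bar q^2$. As $\bar q\le1/2$, we get $\bar q=0$. The rest follows from \eqref{eq:recursion} and Theorem~\ref{thm:global}(i).

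(ii) If $x_{k+1}\ne x_k$, then a Newton step was taken, so $E_{\Delta_k}(x_k)>q_kR_k$. By Lemma~\ref{lem:estimate} and \eqref{eq:Delta},
\[
\|x_k-\xs\|\ge\mu q_kR_k/2-\Delta_k\ge\mu q_kR_k/4.
\]
Combine this with $\|x_{k+1}-\xs\|\le q_k^2R_k$.

(iii) Put $k_j=k_0+55nj$, $\rho_k=\log(1/R_k)$ and $\tau_k=\log(1/q_k)$. For $k\ge k_0$, \eqref{eq:recursion} reads
\begin{equation}\label{eq:logrec}
\rho_{k+1}\ge\rho_k+\tau_k,\qquad\tau_k\ge\min\{2\tau_{k-1},\ \varphi(\rho_{k-6n})/48\}.
\end{equation}
Since $\rho_k$ is increasing, it suffices to prove by induction on $j$ that
\begin{equation}\label{eq:induction}
\rho_{k-6n}\ge A_j\quad\text{and}\quad\tau_k\ge\varphi(A_j)/48\qquad\text{for all }k\ge k_j.
\end{equation}
For $j=0$, \eqref{eq:k0} gives $\rho_{k-6n}\ge\varphi(\rho_{k-6n})\ge1$, and $\tau_k\ge\log2\ge\varphi(1)/48$.

Suppose that \eqref{eq:induction} holds for $j$. Summing the first inequality of \eqref{eq:logrec} over $48n$ iterations gives $\rho_{k_j+48n}\ge A_{j+1}$. For $k\ge k_j+54n$ we therefore have
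\[
\rho_{k-6n}\ge A_{j+1},\qquad\tau_k\ge\min\{2\tau_{k-1},\ \varphi(A_{j+1})/48\}.
\]
For $k\ge k_{j+1}$, applying the last inequality $n$ times gives
\[
48\tau_k\ge\min\{2^n\varphi(A_j),\ \varphi(A_{j+1})\}.
\]
Since $\varphi$ is $1$-Lipschitz, $\varphi(A_{j+1})\le(n+1)\varphi(A_j)\le2^n\varphi(A_j)$. Hence \eqref{eq:induction} holds for $j+1$.
\end{proof}

\subsection{Oracle complexity}

For $0<\epsilon<1/e$, let $N(\epsilon)$ be the number of values of $f$ that Algorithm~\ref{alg} uses to reach $R_k\le\epsilon$. Define
\[
I(\epsilon)=\int_1^{\log(1/\epsilon)}\frac{ds}{\varphi(s)}.
\]
Because $\varphi(s)\le s$ and $\varphi(s)\to\infty$, we have $I(\epsilon)\to\infty$ and $I(\epsilon)=o(\log(1/\epsilon))$ as $\epsilon\to0$.

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{as:basic} and~\ref{as:dir} hold, and let $(\varphi,M)$ satisfy \eqref{eq:modulus}.

(i) We have $N(\epsilon)\le16nk_0+880n^2(2I(\epsilon)+1)$. In particular, $N(\epsilon)=o(\log(1/\epsilon))$.

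(ii) If $\varphi(s)/s\to0$ as $s\to\infty$, then $\limsup_{\epsilon\to0}N(\epsilon)/I(\epsilon)\le880n$.

(iii) If $\varphi(s)=\alpha s$ with $\alpha\in(0,1]$, then, with an absolute implied constant,
\[
N(\epsilon)=\mathcal{O}\Big(n^2+\frac{n}{\alpha\mu}\log\frac{2nM}{\mu}+\frac{n^2}{\log(1+\alpha n)}\log\log\frac1\epsilon\Big).
\]
\end{theorem}

\begin{proof}
Let $J$ be the least index with $A_J\ge\log(1/\epsilon)$. Theorems~\ref{thm:global}(iii) and~\ref{thm:main}(iii) give
\[
N(\epsilon)\le16nk_0+880n^2J.
\]
Since $\varphi$ is nondecreasing and $\varphi(s)/s$ is nonincreasing,
\[
\int_{A_j}^{A_{j+1}}\frac{ds}{\varphi(s)}\ge\frac{n\varphi(A_j)}{\varphi(A_{j+1})}\ge\frac{nA_j}{A_{j+1}}=\frac{n}{1+n\varphi(A_j)/A_j}.
\]
The right-hand side is at least $1/2$. In case (ii) it tends to $n$, because $A_j\to\infty$. The integrals with $j\le J-2$ sum to at most $I(\epsilon)$, which proves (i) and (ii).

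In case (iii), $A_j=(1+\alpha n)^j$, so $J\le1+\log\log(1/\epsilon)/\log(1+\alpha n)$. Moreover, $k_0\le6n+1+8\log(8MK^3)/(\alpha\mu)$ and $K=2^{17}\sqrt{3n}\,\mu^{-5}$. Substitution gives the bound.
\end{proof}

\subsection{Classes of objectives}

In each of the following cases, Theorem~\ref{thm:complexity}(iii) applies under Assumption~\ref{as:basic}. It suffices to check \eqref{eq:modulus} for small $v$, because its left-hand side never exceeds $2\|v\|$.

\paragraph{\textbf{Lipschitz Hessians}}
In the setting of \cite[Theorem~4.4]{LF}, we have $G(v)=\nabla^2f(\xs)v$ and $\alpha=1$.

\paragraph{\textbf{Strongly semismooth gradients}}
Strong semismoothness of $\nabla f$ at $\xs$, in the sense of \cite{QS}, implies $\nabla f(\xs+v)=\gs+G(v)+\mathcal{O}(\|v\|^2)$. Thus again $\alpha=1$. This includes piecewise affine gradients, for which the remainder vanishes near $\xs$. Huber and squared hinge losses with ridge or elastic net regularization are covered once the quadratic term is moved from $h$ to $f$. No nondegeneracy of the solution is needed.

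\paragraph{\textbf{Semialgebraic functions}}
A bounded semialgebraic function of one variable has one-sided limits, so every semialgebraic $f$ with Lipschitz gradient satisfies Assumption~\ref{as:dir}. The function $\eta$ in the proof of Lemma~\ref{lem:modulus} is then semialgebraic and tends to $0$. By its Puiseux expansion, $\eta(r)=\mathcal{O}(r^\alpha)$ for some $\alpha\in(0,1]$; see also \cite{BDL}.

\section{Discussions and conclusions}

\subsection{Small sampling radii do not suffice}

The finite-difference Hessian scheme of \cite[Section~4.2]{LF} can converge only linearly under our assumptions. The following example is in the spirit of \cite{Kummer}; we do not rescale it to \eqref{eq:normal}.

Let $\psi$ be the odd function equal to $t$ on $[0,1]$, to $(3-t)/2$ on $[1,3]$, and to $0$ on $[3,\infty)$. Take $n=1$, $h=0$ and
\[
f'(x)=x+\sum_{j\ge4}4^{-j}\psi\big(4^j(x-2^{-j})\big).
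\]
The summands have disjoint supports. Hence $1/2\le f''\le2$ almost everywhere and $|f'(x)-x|\le2x^2$, so Theorem~\ref{thm:complexity}(iii) applies with $\alpha=1$.

Start that scheme at $x_0=2^{-4}$, with central-difference gradients and any sampling radii $\Delta_k\le4^{-k-5}$. At $x_k=2^{-k-4}$, the function $f$ is quadratic on the whole stencil. The gradient estimate is $x_k$ and the Hessian estimate is $2$. The unit step passes the line search because $f''\le2$. Thus $x_{k+1}=x_k/2$ for all $k$, however fast the radii decrease.

\subsection{Optimality of the convergence rate}

We use a resisting oracle in the manner of \cite{NY}. A deterministic method chooses each query point as a function of the previous values. We count its iterates among its query points, as is the case for Algorithm~\ref{alg}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $0<\mu<1$ and $h=0$. Let $\varphi$ be a gauge, or let $\varphi\equiv0$ and $\omega\equiv1$. There is $c\in(0,1/8]$, depending only on $\mu$, with the following property. Put $r_0=1$ and $r_{j+1}=cr_j\omega(r_j)$. For every deterministic method there is an $f$ satisfying Assumption~\ref{as:basic} and \eqref{eq:normal} such that, for all $j$, the first $j(n-1)$ query points lie at distance at least $r_j/2$ from $\xs$.

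If $\varphi$ is a gauge, then $f$ also satisfies Assumption~\ref{as:dir} and \eqref{eq:modulus} with $M=1$. In that case the method needs at least $(n-1-o(1))I(\epsilon)$ queries to come within $\epsilon$ of $\xs$.
\end{theorem}

\begin{proof}
Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. There is an absolute constant $C\ge1$ that bounds the gradient and the Hessian of $z\mapsto(v^\top z)\chi(\|z\|)$ for all unit vectors $v$. Set
\[
\lambda=\frac{1+\mu}{2},\qquad c=\frac{1-\mu}{8C},\qquad z_0=x_0,\qquad f_0(x)=\frac\lambda2\|x-z_0\|^2.
\]

We construct functions $f_j$ and open balls $B_j$ with center $z_j$ and radius $r_j$. On $B_j$, the function $f_j$ equals $\frac\lambda2\|x-z_j\|^2$ plus a constant, and the first $j(n-1)$ queries of the method on $f_j$ lie outside $B_j$.

Given $f_j$, let the method make $n-1$ further queries on it. Choose a unit vector $v_j$ orthogonal to the displacements of these query points from $z_j$, and put
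\[
p_j(x)=-\lambda r_{j+1}\,v_j^\top(x-z_j)\,\chi(\|x-z_j\|/r_j),\qquad f_{j+1}=f_j+p_j,\qquad z_{j+1}=z_j+r_{j+1}v_j.
\]
The function $p_j$ vanishes at all queries made so far, so the method makes the same queries on $f_{j+1}$. The ball $B_{j+1}$ lies within distance $2r_{j+1}\le r_j/4$ of $z_j$, and it misses the hyperplane $v_j^\top(x-z_j)=0$. Hence it contains none of these queries, and $f_{j+1}$ has the required form on it.

Let $\xs=\lim_jz_j$, so that $\|\xs-z_j\|\le r_j/4$. The Hessian of $p_j$ has norm at most $Cc\,\omega(r_j)$ and vanishes outside the shell $r_j/2<\|x-z_j\|<r_j$. These shells are disjoint, and $\|x-\xs\|\ge r_j/4$ on the $j$th one. Therefore, for every $j$ and $x\ne\xs$,
\begin{equation}\label{eq:hard}
\|\nabla^2f_j(x)-\lambda I\|\le4Cc\,\omega(\|x-\xs\|)=\frac{1-\mu}{2}\,\omega(\|x-\xs\|).
\end{equation}
Since $\|\nabla p_j\|\le Cr_{j+1}$ and $p_j$ vanishes outside $B_0$, the $f_j$ converge uniformly to a function $f$, together with their gradients. By \eqref{eq:hard}, $f$ is $\mu$-strongly convex with $1$-Lipschitz gradient. Its minimizer is $\xs$, because $\nabla f_j(\xs)=\lambda(\xs-z_j)\to0$. Outside $B_j$ we have $f=f_j$. So the first $j(n-1)$ queries on $f$ lie outside $B_j$, which gives the distance bound.

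Now let $\varphi$ be a gauge. Integrating \eqref{eq:hard} along rays from $\xs$ and letting $j\to\infty$ gives Assumption~\ref{as:dir} and \eqref{eq:modulus} with $G(v)=\lambda v$ and $M=1$. For $s_j=\log(1/r_j)$ and $j\ge1$,
\[
\int_{s_j}^{s_{j+1}}\frac{ds}{\varphi(s)}\le\frac{\varphi(s_j)+\log(1/c)}{\varphi(s_j)}\longrightarrow1.
\]
The largest $j$ with $r_j>2\epsilon$ is therefore at least $(1-o(1))I(2\epsilon)=(1-o(1))I(\epsilon)$.
\end{proof}

For $\varphi\equiv0$ we have $r_j=c^j$. So if Assumption~\ref{as:dir} is simply dropped, no deterministic method with bounded average cost per iteration is R-superlinear on all problems. This agrees with the lower bounds in \cite{NY,Dorn}.

For every gauge and fixed $n\ge2$, Theorems~\ref{thm:complexity} and~\ref{thm:lower} show that the optimal deterministic complexity is of order $I(\epsilon)$. If $\varphi(s)=o(s)$, it is $\Theta(nI(\epsilon))$ as $\epsilon\to0$, with absolute constants. For example, $\omega(r)=1/(1+\log(1/r))$ gives $\Theta(n\log(1/\epsilon)/\log\log(1/\epsilon))$. For $\varphi(s)=\alpha s$, the two bounds proved here differ by a factor of order $\alpha n/\log(1+\alpha n)$.

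\subsection{Conclusions}

Superlinear convergence for \eqref{problem}, at an average cost of $\mathcal{O}(n)$ function values per iteration, does not require a Hessian at the minimizer. Directional differentiability of the gradient at that point is enough, and a single algorithm attains the optimal dependence on the accuracy for every gauge. The method needs $\mu$ and $L_f$, relies on exact function values, and uses a nonsymmetric model matrix. Its constants are large and have not been optimized, and we have not tested it numerically.

\end{document}
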